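# Identifying Continuous-Time Additive Noise Models under Unknown Delays Using Majorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual conditional-variance criteria for causal discovery are designed for acyclic graphs and depend on the units of measurement. Time series allow feedback, but temporal precedence is lost when the channels are recorded with unknown delays. We study stationary systems with independent Brownian noises, square-integrable nonlinear drifts of unbounded memory, and no hidden processes, under a positivity condition and a second-moment condition. Every guess of the delays produces a valid system of this kind. We prove that each of these systems is determined by one unit-free number per channel, its damping, which is read from the conditional variance of a short forecast. The closure of the set of systems is homeomorphic to an explicit polytope. The true damping vector is majorized by that of every other guess if and only if damping never increases along an edge. Under this condition the mechanisms and the graph are identified, for arbitrary constant delays and arbitrary noise variances. Feedback networks with a common leak rate are a special case. We also give an algorithm that approximates the mechanisms using polynomially many sufficiently accurate regressions.

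## 1 Introduction

An observational distribution usually has many causal explanations, and choosing one requires an assumption. For additive noise models (ANMs) on a directed acyclic graph (DAG), one line of work places that assumption on conditional variances. Peters & Bühlmann (2014) treat equal error variances. Ghoshal & Honorio (2018), Chen et al. (2019), Park (2020) and Gao et al. (2020) find a source or a sink by comparing variances, remove it, and repeat. Dallakyan & Ni (2024) propose a global version: the vector of conditional variances along the causal ordering should be weakly majorized by the vector along any other ordering. All these conditions can be destroyed by rescaling a variable (Reisach et al., 2021; Ni, 2026).

Systems with feedback need not have a source or a sink. They are usually analyzed through temporal precedence (Granger, 1969; Didelez, 2008; Mogensen & Hansen, 2020), which presumes that all channels share a clock. Unequal sensor latencies can create or reverse edges, a familiar objection in brain imaging (David et al., 2008; Smith et al., 2011). Peters et al. (2012) allow shifted series when the summary graph is acyclic. Boussard et al. (2026) study delays in the dynamics rather than in the measurement.

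Here we show that the global form of the majorization criterion lets it handle feedback and unknown delays together, and that in continuous time it no longer depends on units. Orderings of the variables are replaced by alignments of the channels. For the stationary Brownian-noise models of Section 2, under Assumption 1, we prove the following.

1. Every alignment gives an ANM with independent noises, and its vector of *dampings* determines its mechanisms and its graph. The stability bound is free of the dimension (Theorem 3.1).
2. The damping vectors are dense in a polytope whose vertices correspond to orderings. This describes all models compatible with the recording (Theorem 3.3).
3. The majorization criterion holds exactly when damping does not increase along any edge, and it then identifies the model (Theorem 4.1).
4. Under that criterion, a coordinate algorithm finds a nearly correct alignment from accurate regressions (Theorem 5.1).

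Several tools are borrowed. The entropy formula is due to Föllmer (1986). The conservation law in Lemma 2.1 is a relative of the one for directed information (Massey & Massey, 2005; Weissman et al., 2013). Filling a polytope by interleaving chain rules is known in multi-user coding (Grant et al., 2001; Arıkan, 2012). Base polytopes and their least majorized points go back to Edmonds (1970), Fujishige (1980) and Dutta & Ray (1989). Submodularity is used for static graphical models by Mohammadi et al. (2018) and Wang & Bhattacharyya (2021). We are not aware of an earlier use of these tools to identify causal mechanisms under unknown delays.

## 2 Preliminaries

Let $V=\{1,\dots,p\}$ with $p\ge2$. For $x\in\mathbb R^p$ and $S\subseteq V$, write $x(S)=\sum_{j\in S}x_j$, and let $\mathbf 1_S$ be the indicator vector of $S$. Vector norms are written $|\cdot|_q$, and $\|\cdot\|$ is the $L^2$ norm of a random variable. We identify $\sigma$-fields that differ by null sets.

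Let $X(t)\in\mathbb R^p$, $t\in\mathbb R$, have continuous paths and stationary increments. Let $\mathcal F_t$ be generated by its increments before time $t$, and let $\theta_t$ be the time shift. We call $X$ a **continuous-time ANM** if

$$dX_j(t)=\sigma_j\,b_j(t)\,dt+\sigma_j\,dW_j(t),\qquad j\in V. \tag{1}$$

Here $\sigma_j>0$, the process $W$ is a standard $p$-dimensional Brownian motion relative to $(\mathcal F_t)$, and $b_j(t)=b_j(0)\circ\theta_t$ with $b_j(0)\in L^2(\mathcal F_0)$. A drift may depend nonlinearly on the entire past of every channel. There are no hidden processes.

We observe the **recording**

$$Y_j(t)=X_j(t+\tau^*_j),$$

where $\tau^*\in\mathbb R^p$ is unknown. An **alignment** is a vector $\tau\in\mathbb R^p$. It postpones channel $j$ by $\tau_j$ and produces the process $(Y_j(t-\tau_j))_{j\in V}$. The alignment $\tau^*$ returns $X$.

The quadratic variation of $Y_j$ reveals $\sigma_j$. We divide each channel by this number and take $\sigma_j=1$ from now on. Put $\Delta_sY_j=Y_j(s)-Y_j(0)$.

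**Assumption 1.**

- (a) For every $T>0$, the law of the increments of $X$ on $[0,T]$ given $\mathcal F_0$ is almost surely equivalent to Wiener measure.
- (b) For every $j$ there is $r_j\in\mathbb R$ with $E(\Delta_sY_j)^2=s+r_js^2+o(s^2)$ as $s\downarrow0$.

Part (a) plays the role of a positive density. Part (b) concerns one channel at a time, so $r_j$ does not depend on the alignment.

For $j\in S\subseteq V$, let $\mathcal G_j^{S,\tau}$ be generated by the increments of $Y_k$ before time $\tau_j-\tau_k$, for $k\in S$. This is the aligned past of the channels in $S$ when channel $j$ is at its own recording time $0$. We omit $S$ when $S=V$. The next lemma is proved in Appendix A.

**Lemma 2.1.** For every nonempty $S$ and every $\tau$, the process $(Y_j(t-\tau_j))_{j\in S}$ is a continuous-time ANM. The drift of channel $j$ at its own recording time $0$ is the $L^2$ limit

$$b_j^{S,\tau}=\lim_{s\downarrow0}\,s^{-1}E[\Delta_sY_j\mid\mathcal G_j^{S,\tau}]. \tag{2}$$

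The sum $H(S)=\sum_{j\in S}\|b_j^{S,\tau}\|^2$ does not depend on $\tau$.

Thus independence of the noises cannot distinguish alignments, even for nonlinear drifts. We call $b^\tau=(b_j^\tau)_{j\in V}$ the **mechanisms** of $\tau$. They are functions of the recording, so mechanisms of different alignments can be compared.

The **graph** of $\tau$ has an edge $k\to j$, for $k\ne j$, when $b_j^\tau\ne b_j^{V\setminus\{k\},\tau}$. This is the usual local independence graph, and it may have cycles. A set is **ancestral** if no edge enters it from outside.

By (2) and Assumption 1(b), the conditional variance $v(s)=E[\operatorname{var}(\Delta_sY_j\mid\mathcal G_j^{S,\tau})]$ satisfies

$$v(s)=s-a_j^{S,\tau}s^2+o(s^2),\qquad a_j^{S,\tau}=\|b_j^{S,\tau}\|^2-r_j. \tag{3}$$

We call $a_j^{S,\tau}$ the **damping**. It equals $\lim_{s\downarrow0}s^{-1}\{1-v(2s)/(2v(s))\}$, and this formula gives the same value in any units of $Y_j$. By Lemma 2.1, the total damping of a subsystem,

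$$F(S)=\sum_{j\in S}a_j^{S,\tau}=H(S)-r(S),\qquad F(\emptyset)=0, \tag{4}$$

does not depend on $\tau$. We write $a^*=a^{\tau^*}$ and $b^*=b^{\tau^*}$.

In standard network models the damping is a structural parameter. Let $X^t=(X(t+u))_{u\le0}$ denote the past path. The proof of the next proposition is in Appendix B.

**Proposition 2.2.** Suppose that (1) has the form

$$dX_j(t)=\{-\lambda_jX_j(t)+f_j(X^t)\}\,dt+\sigma_j\,dW_j(t). \tag{5}$$

Let each $f_j$ be Lipschitz for the supremum norm and, for some $s_0>0$, not depend on the values of channel $j$ on $(t-s_0,t]$. Suppose either that $X$ is stationary and ergodic with finite variance, or that all $\lambda_j=0$ and the $f_j$ depend only on increments. Then Assumption 1 holds and $a_j^*=\lambda_j$.

### 2.1 Majorization

For $x,y\in\mathbb R^p$ with equal sums, $x$ is **majorized** by $y$, written $x\prec y$, if for every $m$ the sum of the $m$ largest entries of $x$ is at most that of $y$. Equivalently, $\sum_j\varphi(x_j)\le\sum_j\varphi(y_j)$ for every convex $\varphi:\mathbb R\to\mathbb R$ (Marshall et al., 2011). All vectors $a^\tau$ have sum $F(V)$, so weak and ordinary majorization agree for them.

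## 3 Identifiability via Conditional Variances

A mechanism is an infinite-dimensional object. Nevertheless, $p$ numbers distinguish all the models that explain a given recording. The proof is in Appendix C.

**Theorem 3.1.** Under Assumption 1, any two alignments satisfy

$$\max_j\|b_j^\tau-b_j^{\tau'}\|^2\le2\,|a^\tau-a^{\tau'}|_1. \tag{6}$$

In particular, if $a^\tau-a^{\tau'}$ is a constant vector, then $b^\tau=b^{\tau'}$.

Knowing the dampings up to a common additive constant therefore identifies the mechanisms, and (6) bounds the effect of misspecifying them. The exponent cannot be improved. For $p=2$ the relevant $\sigma$-fields are nested, which gives $\|b_j^\tau-b_j^{\tau'}\|^2=|a_j^\tau-a_j^{\tau'}|$.

The next result, proved in Appendix D, passes from the mechanisms to the graph and the delays.

**Proposition 3.2.** Under Assumption 1:

- (a) Alignments with the same mechanisms have the same graph.
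- (b) We have $a^\tau(S)\ge F(S)$, with equality if and only if $S$ is ancestral in the graph of $\tau$.
- (c) There are $\ell_{jk}\in[-\infty,\infty)$, determined by $b^*$ and finite exactly for the true edges $k\to j$, such that $b^\tau=b^*$ if and only if $\tau_j-\tau_k\ge\ell_{jk}$ for all $j\ne k$.

The number $\tau_j^*-\tau_k^*-\ell_{jk}\ge0$ is the transmission lag of the edge $k\to j$. If $b^\tau=b^*$, then $\tau-\tau^*$ cannot decrease along an edge of lag zero. When such edges form a strongly connected graph on $V$, the mechanisms therefore determine the delays up to a common shift.

We now describe all models compatible with the recording. Define

$$\mathcal P=\{x\in\mathbb R^p:\ x(S)\ge F(S)\text{ for all }S\subseteq V,\ \ x(V)=F(V)\}.$$

For an ordering $\rho$ of $V$, let $S_i=\{\rho(1),\dots,\rho(i)\}$. Let $y_\rho$ be the vector with entry $F(S_i)-F(S_{i-1})$ at channel $\rho(i)$. The following theorem is proved in Appendix E.

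**Theorem 3.3.** Under Assumption 1:

- (a) The polytope $\mathcal P$ is the convex hull of the vectors $y_\rho$.
- (b) The set $\{a^\tau:\tau\in\mathbb R^p\}$ is a dense subset of $\mathcal P$. It contains every $x\in\mathcal P$ with $x(S)>F(S)$ for all nonempty proper $S$.
- (c) The map $b\mapsto(\|b_j\|^2-r_j)_{j\in V}$ is a homeomorphism from the $L^2$ closure of $\{b^\tau:\tau\in\mathbb R^p\}$ onto $\mathcal P$.

Each $y_\rho$ is the limit obtained by pulling the channels infinitely far apart in the order $\rho$. By Proposition 3.2(b), the points at which all proper inequalities are strict are models with a strongly connected graph. In this sense feedback fills the space between the orderings.

As a bivariate illustration, take the stationary solution of

$$dX_1=-\lambda_1X_1\,dt+dW_1,\qquad dX_2=(\beta X_1-\lambda_2X_2)\,dt+dW_2,$$

with $\lambda_1,\lambda_2>0$ and $\beta\ne0$. Put $\mu=(\lambda_1^2+\beta^2)^{1/2}$. The moving-average kernel of $X_2$ with respect to its own innovations has Laplace transform $(z+\mu)/\{(z+\lambda_1)(z+\lambda_2)\}$. Near zero the kernel equals $1-(\lambda_1+\lambda_2-\mu)t+o(t)$, so $F(\{2\})=\lambda_1+\lambda_2-\mu$. Hence

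$$\mathcal P=\{(\lambda_1+x,\ \lambda_2-x):\ 0\le x\le\mu-\lambda_1\}.$$

The point $x=0$ is the true model $1\to2$. Every intermediate point is a model with both edges. At the other endpoint, channel 2 becomes autonomous. The true model is the least spread point of the segment exactly when $\lambda_1\ge\lambda_2$.

## 4 Majorization as a Condition on Edges

By (3), the normalized conditional variances are $v_j(s)/s=1-s\,a_j^\tau+o(s)$. Majorization is unchanged when the map $x\mapsto1-sx$ is applied to every coordinate. To first order in the horizon, the criterion of Dallakyan & Ni (2024) therefore takes the following form.

**Assumption 2.** $a^*\prec a^\tau$ for every $\tau\in\mathbb R^p$.

This compares the truth with a continuum of alternatives, but it reduces to one inequality per edge. The proof is in Appendix F.

**Theorem 4.1.** Under Assumption 1, Assumption 2 holds if and only if

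$$a_k^*\ge a_j^*\quad\text{for every true edge }k\to j. \tag{7}$$

In that case every alignment satisfies

$$|a^\tau-a^*|_2^2\le|a^\tau|_2^2-|a^*|_2^2. \tag{8}$$

Consequently, $\tau^*$ minimizes $|a^\tau|_2$, and every minimizer has the true mechanisms and the true graph.

Condition (7) says that damping is constant on each strongly connected component and does not increase downstream. It places no restriction on the noise variances.

**Corollary 4.2.** Consider two systems as in Proposition 2.2, each with $\lambda_k\ge\lambda_j$ along its own edges $k\to j$, and each recorded with arbitrary constant delays. If the recordings have the same law, then the systems have the same noise variances, leak rates, mechanisms and graph.

Indeed, the two systems are alignments of one recording, and both minimize $|a^\tau|_2$.

The corollary covers every graph when the channels share an unknown leak rate, as in the brain network model of Gilson et al. (2016). It also covers every graph when there is no leak. It requires neither faithfulness nor a lower bound on edge strength, and the couplings may be linear or nonlinear.

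**Remark 4.3.** Equal damping cannot always be tested. Suppose the constant vector with sum $F(V)$ satisfies all proper inequalities of $\mathcal P$ strictly. By Theorem 3.3(b), some alignment then has equal dampings, whatever the truth. The $p-1$ restrictions are used up in determining the model.

## 5 Algorithm

A grid search over alignments has a cost exponential in $p$. It can be avoided because postponing one channel can only raise its damping and lower the others. Algorithm 1 repeatedly postpones a channel whose damping is too low, with a small charge $\epsilon$ for accumulated delay. It is similar to an ascending auction (Bertsekas, 1988).

> **Algorithm 1**
>
> **Input:** step $\eta>0$, charge $\epsilon>0$, and a routine returning estimates $\hat a_j(\tau)$.
>
> 1. Set $\tau=0$ and $c_0=\max_j\hat a_j(0)$.
> 2. While some $j$ has $\hat a_j(\tau)+\epsilon\tau_j<c_0$, choose one and increase $\tau_j$ by $\eta$.
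>
> **Output:** $\tau$.

The mechanisms of a wrong alignment may be much more complicated than the true ones. We therefore ask only for one-sided accuracy. For some $\delta\ge0$ and all $j$ and $\tau$:

- **E1.** $\hat a_j(\tau)\le a_j^\tau+\delta$.
- **E2.** $\hat a_j(\tau)\ge a_j^*-\delta$ whenever $\tau_j-\tau_k\ge\tau_j^*-\tau_k^*-\eta$ for every true parent $k$ of $j$.

### 5.1 Computational cost

A common shift changes nothing, so assume $\tau^*\in[0,D]^p$. Put $R=\max_ja_j^0-\min_ja_j^*$, where $a^0$ belongs to the zero alignment. The algorithm does not use $D$ or $R$. Appendix G contains the proofs for this section.

**Theorem 5.1.** Under Assumptions 1 and 2 and conditions E1 and E2, Algorithm 1 stops after at most

$$p\left(1+\frac D\eta+\frac{R+2\delta}{\epsilon\eta}\right)$$

updates, each followed by $p$ evaluations of $\hat a$. Its output satisfies

$$\max_j\|b_j^\tau-b_j^*\|^2\le4p\,\{2\delta+\epsilon(D+\eta)\}.$$

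### 5.2 Estimation by least squares

Fix a horizon $s>0$. For each channel, fix a finite dictionary $\mathcal D_j$ that contains $0$ and consists of square-integrable functions of finitely many increments. Let $\hat m_j(f)$ be the average of $(\Delta_sY_j-sf)^2\circ\theta_t$ over $t\in[0,T]$. Define

$$\hat a_j(\tau)=s^{-2}\Big(s-\min_f\hat m_j(f)\Big), \tag{9}$$

where the minimum is over those $f\in\mathcal D_j$ that use only increments in $\mathcal G_j^\tau$.

**Proposition 5.2.** Let Assumption 1 hold, let the increments be ergodic, and let $\delta>0$. For all small enough $\eta$ there are functions $g_1,\dots,g_p$ with the following property. If $g_j\in\mathcal D_j$ for every $j$ and $s$ is small enough, then almost surely (9) satisfies E1 and E2 for all large $T$.

The function $g_j$ is an $L^2$ approximation of the true mechanism $b_j^*$. The dictionaries need not approximate the mechanisms of any wrong alignment.

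## 6 Conclusion and Discussion

For continuous-time ANMs satisfying Assumption 1, the ambiguity caused by unknown delays is described by a polytope, and short-horizon conditional variances serve as coordinates on it. Majorization selects the true model exactly when damping does not increase along edges. The criterion allows feedback and is unaffected by rescaling the channels.

The results concern constant pure delays and a fully observed system. They do not cover measurement noise, channel-specific sensor filters or hidden processes. Theorem 5.1 controls the error of the mechanisms and does not assert exact graph recovery from finite data. Proposition 5.2 gives no statistical rate. The optimal rate from one discretely sampled trajectory remains open.

## A Proof of Lemma 2.1

For a continuous process $Z$, let $Z[u,v]$ denote its increments on $[u,v]$. Let $\mathbb W$ be Wiener measure of the appropriate dimension and duration, and put

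$$K(Z[0,T]\mid\mathcal H)=E\,\mathrm{KL}\big(\mathrm{law}(Z[0,T]\mid\mathcal H)\,\big\|\,\mathbb W\big).$$

We use Föllmer's theorem, applied conditionally on the initial $\sigma$-field (Föllmer, 1986; Léonard, 2012; Lehec, 2013).

- **F1.** Suppose $Z(t)-Z(0)=B(t)+\int_0^tu$, where $B$ is a standard Brownian motion and $u$ is progressively measurable in a filtration whose initial $\sigma$-field contains $\mathcal H$. Then $K(Z[0,T]\mid\mathcal H)\le\frac12E\int_0^T|u|_2^2$.
- **F2.** If $K(Z[0,T]\mid\mathcal H)<\infty$, then such a representation exists in the filtration generated by $\mathcal H$ and the increments of $Z$, and it gives equality in F1.

We also use the chain rule for relative entropy, data processing, and the fact that $K(\cdot\mid\mathcal H_n)\uparrow K(\cdot\mid\mathcal H)$ when $\mathcal H_n\uparrow\mathcal H$.

**Entropy rate.** Let $Z(t)=(Y_j(t-\tau_j))_{j\in S}$, and let $d_{S,\tau}(T)$ be the relative entropy of $Z[0,T]$ with respect to $\mathbb W$. Restricting each channel to its own subinterval of length $T$ maps Wiener measure to Wiener measure. Data processing and stationarity therefore give

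$$d_{S,\tau}(T)\le d_{S',\tau'}(T+2|\tau-\tau'|_\infty)\qquad\text{for }S\subseteq S'. \tag{10}$$

By F1, $d_{V,\tau^*}(T)=O(T)$. Hence $d=d_{S,\tau}$ is finite, nondecreasing and of at most linear growth.

The chain rule gives $d(L+T)-d(L)=K(Z[0,T]\mid Z[-L,0])$. As $L\to\infty$, this increases to $K(Z[0,T]\mid\mathcal Z_0)$, where $\mathcal Z_t$ is generated by the increments of $Z$ before $t$. Averaging over $L=0,T,2T,\dots$ shows that $h(S)=\lim_{L\to\infty}d(L)/L$ exists and that

$$K(Z[0,T]\mid\mathcal Z_0)=T\,h(S)<\infty.$$

By (10), $h(S)$ does not depend on $\tau$.

**The drift.** By F2 and stationarity, on every bounded interval $Z$ is a standard $(\mathcal Z_t)$-Brownian motion plus an absolutely continuous process. Its derivative $u$ satisfies $E\int_t^{t+s}|u|_2^2=2s\,h(S)$.

The decomposition of a continuous semimartingale is unique. The absolutely continuous parts therefore join into one process $A$ with $A(0)=0$, and

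$$A(t+s)-A(t)=A(s)\circ\theta_t\qquad\text{for all }s,t\in\mathbb R.$$

Cauchy–Schwarz gives $\|A(s)\|^2\le2h(S)s^2$. Thus $A$ is a Lipschitz curve in a Hilbert space, and it is differentiable almost everywhere. By the displayed identity it is differentiable everywhere, with $A'(t)=A'(0)\circ\theta_t$.

As a left derivative, $A'(0)$ is $\mathcal Z_0$-measurable. So $Z$ is a continuous-time ANM with drift $A'(0)\circ\theta_t$, and $\|A'(0)\|^2=2h(S)$. Moreover,

$$s^{-1}E[Z(s)-Z(0)\mid\mathcal Z_0]=E[A(s)/s\mid\mathcal Z_0]\to A'(0).$$

Composing coordinate $j$ with $\theta_{\tau_j}$ gives (2), and $H(S)=2h(S)$. ∎

By (2) and the tower property, if $\mathcal G_j^{S,\tau}\subseteq\mathcal G_j^{S',\tau'}$, then

$$b_j^{S,\tau}=E[b_j^{S',\tau'}\mid\mathcal G_j^{S,\tau}],\qquad \|b_j^{S',\tau'}-b_j^{S,\tau}\|^2=a_j^{S',\tau'}-a_j^{S,\tau}. \tag{11}$$

## B Proof of Proposition 2.2

Rescaling the channels preserves (5) and the rates $\lambda_j$, so take $\sigma_j=1$ and $W(0)=0$. In the ergodic case,

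$$X(t)=EX(0)+\lim_{T\to\infty}T^{-1}\int_0^T\{X(t)-X(t-u)\}\,du,$$

so $X^t$ is $\mathcal F_t$-measurable. In the other case the drift involves only increments.

Given $\mathcal F_0$, the process $X$ is of diffusion type on $[0,T]$. Its law is equivalent to Wiener measure if the time integral of the squared drift is almost surely finite under both laws (Liptser & Shiryaev, 2001, Theorem 7.7). The integral is almost surely finite along the true path. By the Lipschitz property, it is then finite along every continuous continuation of almost every past. This proves Assumption 1(a).

For $0<u<s_0$, let $\tilde X$ agree with $X$ up to time $0$ and equal $X(0)+W$ on $[0,u]$. Let $\tilde b_j(u)$ be the drift in (5) evaluated on $\tilde X$. Since $\sup_{[0,u]}|X-\tilde X|_2\le\int_0^u|b|_2$, we have $\|b_j(u)-\tilde b_j(u)\|=O(u)$.

The variable $\tilde b_j(u)+\lambda_jW_j(u)$ is a function of $\mathcal F_0$ and $(W_k)_{k\ne j}$. It is therefore independent of $W_j(u)$, and

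$$E[b_j(u)W_j(u)]=-\lambda_ju+O(u^{3/2}).$$

The forecast error at horizon $s$ is $W_j(s)+Q$, where

$$Q=\int_0^s\{b_j(u)-E[b_j(u)\mid\mathcal F_0]\}\,du.$$

The shift is strongly continuous on $L^2$, so $\|Q\|\le\int_0^s\|b_j(u)-b_j(0)\|\,du=o(s)$. Also,

$$E[W_j(s)Q]=\int_0^sE[W_j(u)b_j(u)]\,du=-\lambda_js^2/2+o(s^2).$$

Hence $v(s)=s-\lambda_js^2+o(s^2)$. Adding the second moment of the forecast, which is $s^2\|b_j(0)\|^2+o(s^2)$, proves Assumption 1(b). Comparison with (3) gives $a_j^*=\lambda_j$. ∎

## C Proof of Theorem 3.1

**Lemma C.1.** Let $w=\tau'-\tau$. Suppose $w_j\ge c$ for $j\in U$ and $w_j\le c$ for $j\notin U$. Define $\tau''_k=\tau_k+\min(w_k,c)$. Then

$$a^{\tau'}(U)-a^\tau(U)=\sum_{j\in U}\|b_j^{\tau''}-b_j^\tau\|^2+\sum_{j\notin U}\|b_j^{\tau''}-b_j^{\tau'}\|^2. \tag{12}$$

*Proof.* For $j\in U$ and any $k$,

$$\tau_j''-\tau_k''=\tau_j-\tau_k+c-\min(w_k,c)\ge\tau_j-\tau_k.$$

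Thus $\mathcal G_j^\tau\subseteq\mathcal G_j^{\tau''}$. For $j\notin U$ and any $k$,

$$\tau_j''-\tau_k''=\tau_j'-\tau_k-\min(w_k,c)\ge\tau_j'-\tau_k'.$$

Thus $\mathcal G_j^{\tau'}\subseteq\mathcal G_j^{\tau''}$. By (11), the right side of (12) equals $a^{\tau''}(V)-a^\tau(U)-a^{\tau'}(V\setminus U)$. Finally, $a^{\tau''}(V)=a^{\tau'}(V)$ by (4). ∎

**Proof of Theorem 3.1.** Put $\Gamma=|a^\tau-a^{\tau'}|_1$. The two vectors have equal sums, so the left side of (12) is at most $\Gamma/2$.

Fix $j$ and take $c=w_j$. Apply the lemma first with $U=\{k:w_k\ge c\}$, which contains $j$, and then with $U=\{k:w_k>c\}$, which does not. Both choices give the same $\tau''$. Therefore

$$\|b_j^{\tau''}-b_j^\tau\|^2\le\Gamma/2,\qquad \|b_j^{\tau''}-b_j^{\tau'}\|^2\le\Gamma/2.$$

The triangle inequality gives (6). The last claim holds because a constant vector with sum zero vanishes. ∎

## D Proof of Proposition 3.2

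We first show that the remote past of other channels is useless for forecasting.

**Lemma D.1.** There is a function $\gamma$ with $\gamma(L)\to0$ as $L\to\infty$ such that, for every nonempty proper $S$ and every $L>0$,

$$\min_{k\notin S}\tau_k-\max_{j\in S}\tau_j\ge L\quad\Longrightarrow\quad a^\tau(S)\le F(S)+\gamma(L).$$

Moreover, for every $\tau$ and $j\in S$, we have $b_j^{\tau+L\mathbf 1_{V\setminus S}}\to b_j^{S,\tau}$ in $L^2$ as $L\to\infty$.

*Proof.* Let $U=V\setminus S$ and $\bar\tau=L\mathbf 1_U$. The vector $\tau-\bar\tau$ is at least as large everywhere on $U$ as anywhere on $S$. Lemma C.1 gives $a^\tau(U)\ge a^{\bar\tau}(U)$, and hence $a^\tau(S)\le a^{\bar\tau}(S)$.

Under $\bar\tau$, the increments $Y_U[0,L]$ occur during the aligned interval $[L,2L]$. The increments $Y_S[0,L]$ are known at its start. The chain rule and F1 yield

$$d_{V,0}(L)-d_{S,0}(L)=K(Y_U[0,L]\mid Y_S[0,L])\le\frac L2\sum_{j\in U}\|b_j^{\bar\tau}\|^2.$$

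After division by $L/2$, the left side tends to $H(V)-H(S)$. Hence $a^{\bar\tau}(U)\ge F(V)-F(S)-o(1)$, that is, $a^{\bar\tau}(S)\le F(S)+o(1)$. There are finitely many sets $S$, so one function $\gamma$ works for all.

For the last claim, (11) gives

$$\sum_{j\in S}\|b_j^{\tau+L\mathbf 1_U}-b_j^{S,\tau}\|^2=a^{\tau+L\mathbf 1_U}(S)-F(S)\to0. \qquad∎$$

For $o\in\mathbb R^p$, let $\mathcal G(o)$ be generated by the increments of each $Y_k$ before time $o_k$. If $o_j=0$, then $\mathcal G(o)=\mathcal G_j^{-o}$.

**Lemma D.2.**

- (a) $\mathcal G(o)\cap\mathcal G(o')=\mathcal G(o\wedge o')$, where $\wedge$ is the coordinatewise minimum.
- (b) If $o^n\downarrow o$, then $\mathcal G(o^n)\downarrow\mathcal G(o)$. If $o^n\uparrow o$, then $\mathcal G(o^n)\uparrow\mathcal G(o)$.
- (c) The map $\tau\mapsto a^\tau$ is continuous.

*Proof.* Choose $m$ so large that the $\sigma$-fields under consideration lie between $\mathcal F_{-m}$ and $\mathcal F_m$. Let $\tilde P$ keep the true law on $\mathcal F_{-m}$ and continue $X$ by an independent Brownian motion. By Assumption 1(a), $\tilde P$ is equivalent to the true law on $\mathcal F_m$. It suffices to prove (a) and (b) under $\tilde P$.

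Under $\tilde P$, the fields $\mathcal G(o)$ and $\mathcal G(o')$ are conditionally independent given $\mathcal G(o\wedge o')$. This proves (a).

If $o^n\downarrow o$, then $\mathcal G(o^n)=\mathcal G(o)\vee\mathcal H_n$, where the $\mathcal H_n$ decrease and are independent of $\mathcal G(o)$. Their intersection is trivial by Blumenthal's zero–one law. This gives the first half of (b). The second half follows from continuity of the paths.

For (c), fix $j$ and put $\tau^\pm=\tau\pm s\mathbf 1_{\{j\}}$ with $0<s\le1$. If $|\tau'-\tau|_\infty\le s/2$, then (11) gives

$$a_j^{\tau^-}\le a_j^{\tau'}\le a_j^{\tau^+}.$$

Both $b_j^{\tau^\pm}$ are conditional expectations of the fixed variable $b_j^{\tau+\mathbf 1_{\{j\}}}$. By (b) and martingale convergence, they tend to $b_j^\tau$ in $L^2$ as $s\downarrow0$. ∎

**Proof of Proposition 3.2.** Fix $\tau$. For $k\ne j$ define

$$\ell_{jk}^\tau=\inf\{o_k:\ o\in\mathbb R^p,\ o_j=0,\ b_j^\tau\text{ is }\mathcal G(o)\text{-measurable}\}.$$

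This depends only on $b_j^\tau$. For $o_j=0$ we claim that

$$b_j^\tau\text{ is }\mathcal G(o)\text{-measurable}\iff o_k\ge\ell_{jk}^\tau\ \text{ for all }k\ne j. \tag{13}$$

The forward direction is the definition. For the converse, choose for each $k\ne j$ a vector allowed in the infimum whose $k$th entry is at most $o_k+1/n$. Take their minimum using Lemma D.2(a), and let $n\to\infty$ using Lemma D.2(b).

Next, for $j\in S$ we claim that

$$b_j^\tau=b_j^{S,\tau}\iff\ell_{jk}^\tau=-\infty\ \text{ for all }k\notin S. \tag{14}$$

The forward direction is immediate. Conversely, (13) and (11) give $b_j^\tau=b_j^{\tau+L\mathbf 1_{V\setminus S}}$ for every $L>0$, and Lemma D.1 identifies the limit.

Taking $S=V\setminus\{k\}$ in (14) shows that $k\to j$ if and only if $\ell_{jk}^\tau>-\infty$. This proves (a).

By (11),

$$a^\tau(S)-F(S)=\sum_{j\in S}\|b_j^\tau-b_j^{S,\tau}\|^2.$$

Together with (14), this proves (b).

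For (c), put $\ell_{jk}=\ell_{jk}^{\tau^*}$. Necessity follows from (13). Conversely, suppose $\tau_j-\tau_k\ge\ell_{jk}$ for all $j\ne k$. For fixed $j$, set $o_k=\min(\tau_j-\tau_k,\ \tau_j^*-\tau_k^*)$. By (13) and (11), $b_j^*=b_j^{-o}$, and so

$$a_j^\tau-a_j^*=\|b_j^\tau-b_j^*\|^2.$$

The left sides sum to zero over $j$. Hence $b^\tau=b^*$. ∎

## E Proof of Theorem 3.3

By Proposition 3.2(b) and (4), every $a^\tau$ lies in $\mathcal P$. The singleton inequalities and the fixed sum make $\mathcal P$ compact.

**Proof of (a).** Take $\tau_{\rho(i)}=iL$ and let $L\to\infty$. Lemma D.1 gives $a^\tau(S_i)\to F(S_i)$ for every $i$, so $y_\rho\in\mathcal P$.

Given $w\in\mathbb R^p$, let $\rho$ sort its entries in decreasing order. For $x\in\mathcal P$, summation by parts gives

$$\langle w,x-y_\rho\rangle=\sum_{i<p}(w_{\rho(i)}-w_{\rho(i+1)})\{x(S_i)-F(S_i)\}\ge0.$$

Every linear functional is thus minimized over $\mathcal P$ at some $y_\rho$, which proves (a).

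**Proof of (b).** Fix $x\in\mathcal P$ and $\epsilon>0$. By Lemma D.2(c), the map $\tau\mapsto(x-a^\tau)/\epsilon$ is continuous. It takes values in the compact convex set $(x-\mathcal P)/\epsilon$. Brouwer's theorem gives $\tau$ with

$$x-a^\tau=\epsilon\tau,\qquad\tau(V)=0.$$

Let $g$ be the largest gap between consecutive sorted entries of $\tau$. Then $|x-a^\tau|_\infty\le p\epsilon g$. If $g=0$, the point $x$ is attained. Otherwise let $S$ be the channels below that gap and $U$ those above it. Since $\tau(V)=0$,

$$\tau(U)\ge\frac{|U||S|}p\,g\ge\frac g2.$$

Also $\epsilon\tau(U)=a^\tau(S)-x(S)$. Lemma D.1 now gives

$$\frac{\epsilon g}2+\{x(S)-F(S)\}\le\gamma(g). \tag{15}$$

Suppose $\epsilon g$ stayed bounded away from zero along a sequence $\epsilon\to0$. Then $g\to\infty$ and $\gamma(g)\to0$, contradicting (15). Hence $\epsilon g\to0$ and $a^\tau\to x$, which proves density.

If all proper inequalities are strict at $x$, then (15) bounds $\gamma(g)$ away from zero. So $g$, and with it $\tau$, stays bounded as $\epsilon\to0$. By continuity, any limit point satisfies $a^\tau=x$.

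**Proof of (c).** The map is continuous, and (6) extends to the closure by taking limits. It is therefore injective with a continuous inverse. Given $x\in\mathcal P$, choose $\tau^n$ with $a^{\tau^n}\to x$. By (6), the sequence $b^{\tau^n}$ is Cauchy, and its limit is mapped to $x$. ∎

## F Proof of Theorem 4.1

Suppose (7) holds. Let $c_1>\dots>c_m$ be the distinct entries of $a^*$, and put $A_i=\{j:a_j^*\ge c_i\}$. Each $A_i$ is ancestral. By Proposition 3.2(b),

$$a^*(A_i)=F(A_i)\le a^\tau(A_i),$$

with equality for $A_m=V$.

Let $\varphi$ be convex with right derivative $\varphi'$. Summation by parts gives

$$\sum_j\varphi'(a_j^*)(a_j^\tau-a_j^*)=\sum_{i<m}\{\varphi'(c_i)-\varphi'(c_{i+1})\}\{a^\tau(A_i)-a^*(A_i)\}\ge0.$$

By convexity, the left side is at most $\sum_j\varphi(a_j^\tau)-\sum_j\varphi(a_j^*)$. Hence $a^*\prec a^\tau$.

Taking $\varphi(x)=x^2$ in the display gives $\langle a^*,a^\tau-a^*\rangle\ge0$, which is (8). A minimizer of $|a^\tau|_2$ therefore has $a^\tau=a^*$. By Theorem 3.1 and Proposition 3.2(a), it has the true mechanisms and graph.

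Conversely, suppose a true edge $k\to j$ has $a_k^*<a_j^*$. Let $S=\{i:a_i^*\ge a_j^*\}$, and put

$$g=\min_{i\in S}a_i^*-\max_{i\notin S}a_i^*>0.$$

The set $S$ is not ancestral, so $a^*(S)>F(S)$.

Consider $\tau=\tau^*+L\mathbf 1_{V\setminus S}$ for $L\ge0$. By (11), the dampings in $S$ are nonincreasing in $L$ and the others are nondecreasing. The total transfer $a^*(S)-a^\tau(S)$ is continuous in $L$ and vanishes at $L=0$. By Lemma D.1 it tends to $a^*(S)-F(S)>0$.

Choose $L$ so that the transfer lies in $(0,g/2)$. No entry has moved by as much as $g/2$, so $S$ still holds the $|S|$ largest entries. Their sum has strictly decreased. Thus $a^*\prec a^\tau$ fails. ∎

## G Proofs of Theorem 5.1 and Proposition 5.2

**Proof of Theorem 5.1.** By Theorem 4.1, condition (7) holds. Among the channels with the largest true damping, choose $j$ with the smallest $\tau_j^*$. Each parent $k$ of $j$ also has the largest damping, so $\tau_k^*\ge\tau_j^*$. Condition E2 therefore applies to $j$ at $\tau=0$. Together with E1, this gives

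$$\max_ja_j^*-\delta\le c_0\le\max_ja_j^0+\delta.$$

Define

$$u_j=\tau_j^*+\frac{c_0+\delta-a_j^*}{\epsilon},\qquad\text{so that}\qquad 0\le u_j\le D+\frac{R+2\delta}\epsilon.$$

We claim that $\tau_k<u_k+\eta$ for all $k$ throughout the run. This holds initially. Suppose it holds at some stage, and that $\tau_j\ge u_j$. For each parent $k$ of $j$, condition (7) gives

$$\tau_j-\tau_k>u_j-u_k-\eta\ge\tau_j^*-\tau_k^*-\eta.$$

By E2,

$$\hat a_j(\tau)+\epsilon\tau_j\ge a_j^*-\delta+\epsilon u_j\ge c_0,$$

so $j$ is not updated. Only channels with $\tau_j<u_j$ are updated, which proves the claim. Channel $j$ is updated at most $u_j/\eta+1$ times, which proves the bound on updates.

At termination, E1 gives, for every $j$,

$$a_j^\tau\ge c_0-\epsilon\tau_j-\delta\ge a_j^*-2\delta-\epsilon(D+\eta).$$

The vectors $a^\tau$ and $a^*$ have equal sums. Hence $|a^\tau-a^*|_1\le2p\{2\delta+\epsilon(D+\eta)\}$, and Theorem 3.1 completes the proof. ∎

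**Proof of Proposition 5.2.** Put

$$r_j(s)=\frac{E(\Delta_sY_j)^2-s}{s^2},\qquad J_s(f)=\frac{s-E(\Delta_sY_j-sf)^2}{s^2},\qquad \mu_s^\tau=\frac{E[\Delta_sY_j\mid\mathcal G_j^\tau]}s.$$

By Lemma 2.1, $\mu_s^\tau$ is a conditional expectation of an average of shifts of $b_j^\tau$. Hence $\|\mu_s^\tau\|\le\|b_j^\tau\|$. For every $\mathcal G_j^\tau$-measurable $f\in L^2$,

$$J_s(f)=2E[f\mu_s^\tau]-\|f\|^2-r_j(s)\le a_j^\tau+r_j-r_j(s). \tag{16}$$

For small $s$, the right side is at most $a_j^\tau+\delta/2$, simultaneously for all $\tau$.

By (14), $b_j^*$ is a function of the true past of $j$ and its parents. By path continuity and martingale convergence, there is $g_j$ with $\|g_j-b_j^*\|^2\le\delta/4$ that uses finitely many of those increments, each ending strictly before its cutoff $\tau_j^*-\tau_k^*$. Take $\eta$ smaller than all these margins. Then $g_j$ is allowed in (9) under every alignment described in E2.

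Applying the identity in (16) at $\tau^*$ and using (2),

$$J_s(g_j)\to a_j^*-\|g_j-b_j^*\|^2\qquad\text{as }s\downarrow0.$$

So $J_s(g_j)\ge a_j^*-\delta/2$ for small $s$.

Fix $s$ small enough for both bounds. By the ergodic theorem, $s^{-2}\{s-\hat m_j(f)\}\to J_s(f)$ almost surely for each $f\in\mathcal D_j$. The dictionaries are finite, so all these errors are eventually at most $\delta/2$. Conditions E1 and E2 follow. ∎
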